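# Subsampled matrix factorization: near-optimal entry complexity for convex penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many entries of a stream of $p$-dimensional samples must be read in the worst case to learn a $k$-atom dictionary with excess risk $\varepsilon$. For samples with bounded entries, $\tilde O(pk/\varepsilon+k^3/\varepsilon^2)$ entries suffice under any convex penalty on bounded codes and any compact convex constraint on the dictionary. Each term is necessary for some such problem. If the atoms are constrained only in Euclidean norm, the upper bound holds for every distribution on the unit ball. The mask sizes have to vary: for $\ell_1$-penalized learning of a single atom, reading equally many entries from each sample costs $\tilde\Omega(\min(p,1/\varepsilon)/\varepsilon^2)$. Our guarantees are relative to the global minimum. They count data accesses, and our algorithms take exponential time.

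**Setup.** We observe independent copies, called columns, of a vector $x\in\mathbb R^p$ with $\|x\|\le1$. One example is a uniformly drawn column of a fixed matrix. For $k\le p$, we seek a dictionary $D\in\mathcal C\subset\mathbb R^{p\times k}$ with small risk
$$F(D)=\mathbb E\min_{\alpha}\ell(x,D,\alpha),\qquad \ell(x,D,\alpha)=\tfrac12\|x-D\alpha\|^2+\Omega(\alpha).$$
The problem is *admissible* if, for some $R\ge2$:

- $\Omega:\mathbb R^k\to[0,\infty]$ is closed and convex, $\Omega(0)=0$, and $\Omega=\infty$ outside the ball of radius $R$;
- $\mathcal C$ is nonempty, compact and convex, and $\|D\|_F\le R$ on $\mathcal C$.

The radius enters only through logarithms. If some optimal dictionary has codes bounded by $R$, restricting $\Omega$ to that ball leaves $F^\star=\min_{\mathcal C}F$ unchanged and can only increase $F$. Elastic-net penalties and constraints are therefore covered, with or without positivity.

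Samples are *flat* if $\|x\|_\infty\le p^{-1/2}$. This corresponds to entries in $[-1,1]$ and a mean squared error. An algorithm is *$\varepsilon$-accurate* on a class of distributions if, for each of them, its output satisfies $F(\hat D)\le F^\star+\varepsilon$ with probability at least $3/4$.

**Problem.** Mensch, Mairal, Varoquaux and Thirion [1], following [2] and later in [3], accelerate online matrix factorization [4] by masking features. They establish asymptotic stationarity and attribute the observed gains to redundant features. Their algorithm revisits columns, and it still reads each one in full to update a surrogate statistic. This leaves open how much of the data can go unread, and whether redundancy is needed.

The closest quantitative results give no saving. With whole columns, the bound of Maurer and Pontil [5] asks for order $k^2/\varepsilon^2$ columns or more, hence $pk^2/\varepsilon^2$ entries. For PCA from partially observed columns, the guarantees of Gonen et al. [6] use at least order $pk/\varepsilon^2$ entries. For ridge regression, order $p/\varepsilon^2$ entries are necessary when $\varepsilon\gtrsim p^{-1/2}$ [7].

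**Contribution.** We show that in matrix factorization the dimension need not multiply the statistical cost $\varepsilon^{-2}$.

- On flat samples, $\tilde O(pk/\varepsilon+k^3/\varepsilon^2)$ entries suffice for every admissible problem (Theorem 1).
- For Euclidean constraints on the atoms, flatness can be dropped (Theorem 2).
- Both terms are necessary in the worst case over admissible problems, whereas whole columns can cost $pk^2/\varepsilon^2$ (Theorem 3).
- A constant mask size is suboptimal (Theorem 4). For one $\ell_1$-penalized atom and $\varepsilon=1/p$, it costs $\tilde\Omega(p^3)$ entries, against our $\tilde O(p^2)$.

The proofs borrow several ideas. Reading a few whole columns appears in [8], and Lemma 1 is essentially from [9]. The factorization $D=US$ is from [5], and enumerating sketched solutions is standard in approximation schemes [10]. We also use multilevel Monte Carlo [11], medians of means and majority balls [12], and chaining of robust estimators [13]. Section 2 draws on the sampling weights of [6] and the covering argument of [14]. Theorem 4 uses moment matching [15].

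## 1 Algorithm

Let $\Sigma=\mathbb E xx^\top$, $\tau_s=2^{-s}$ and $\Lambda=\log(kR/\varepsilon)$. The notation $O$ hides absolute constants, and $\tilde O$ also hides powers of $\Lambda$. We take $\varepsilon=\tau_T$ with $T\geq1$ and rescale it at the end. Nets are taken in Frobenius norm. A $d$-dimensional ball of radius $\rho\ge\eta$ contains an $\eta$-net of size at most $(3\rho/\eta)^d$.

**Pilot columns.** Let $m_s=\lceil C_0k\Lambda/\tau_s\rceil$ for a large constant $C_0$. Read $m_T$ columns in full, and let $P_s$ be the orthogonal projector onto the span of the first $m_s$.

**Lemma 1.** *With probability at least $0.99$, $(I-P_s)\Sigma(I-P_s)\preceq(\tau_s/k)I$ for all $0\le s\le T$.*

*Proof.* We use the following inequality [16, Thm. 7.7.1]. Let $Y_i$ be independent centered symmetric matrices with $\|Y_i\|\le L$ and $\sum\mathbb EY_i^2\preceq V$, and let $v=\|V\|$. For $t\ge\sqrt v+L/3$,
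$$\mathbb P\Big(\lambda_{\max}\big(\textstyle\sum Y_i\big)\ge t\Big)\le \frac{4\operatorname{Tr}V}{v}\exp\Big(-\frac{t^2/2}{v+Lt/3}\Big).$$
Put $u=\tau_s/k$ and $m=m_s$. We may assume $\|\Sigma\|\ge u$. Take
$$B=(\Sigma+uI)^{-1/2},\quad Y_i=B(\Sigma-x_ix_i^\top)B,\quad L=1/u,\quad V=(m/u)B\Sigma B,\quad t=m/2.$$
Except with probability $(8/u)e^{-mu/10}$, we get $\Sigma-\frac1m\sum x_ix_i^\top\preceq\frac12(\Sigma+uI)$. Restrict this to $\ker P_s$ and take a union bound over $s$. ∎

We condition on this event from now on. We will also use the following fact. If $\mathbb E\xi\xi^\top\preceq(\tau/k)I$, then for every square-integrable random $\alpha\in\mathbb R^k$ and every matrix $A$,
$$|\mathbb E\langle A\alpha,\xi\rangle|\le\big(\tau\,\mathbb E\|A\alpha\|^2\big)^{1/2}.\tag{1}$$
Indeed, write $A\alpha=\sum a_i\beta_i$ with at most $k$ scalar variables $\beta_i$ that are orthonormal in $L^2$. The left side is at most $\sqrt{\tau/k}\sum\|a_i\|$, and Cauchy–Schwarz gives (1).

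**Candidate dictionaries.** Online factorization minimizes a quadratic surrogate built from codes. As the optimal codes are unknown, we enumerate the surrogates whose linear part lies in the pilot span.

Put $\eta=\varepsilon/(8R^3)$. Take $\eta$-nets of
$$\{\Gamma\in\mathbb R^{k\times k}:\|\Gamma\|_F\le R\}\quad\text{and}\quad\{Z\in\mathbb R^{p\times k}:Z=P_TZ,\ \|Z\|_F\le1\}.$$
For each pair $(\Gamma,Z)$ of net points, put one minimizer of $\|D\Gamma-Z\|_F^2$ over $\mathcal C$ into a set $\mathcal D$. Then $\log|\mathcal D|=O(k^2\Lambda^2/\varepsilon)$.

**Lemma 2.** *Some $D\in\mathcal D$ satisfies $F(D)\le F^\star+4\varepsilon$.*

*Proof.* Let $\alpha^\star(x)$ be the optimal code for an optimal dictionary $D^\star$. Write $\alpha^\star=\Gamma\beta$, where the nonzero coordinates of $\beta$ are orthonormal in $L^2$ and the remaining columns of $\Gamma$ vanish. Put $Z=\mathbb Ex\beta^\top$. Then $\|\Gamma\|_F\le R$, $\|Z\|_F\le1$, and
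$$g(D):=\mathbb E\,\ell(x,D,\alpha^\star)=\tfrac12\|D\Gamma-Z\|_F^2+\text{const}.$$
Since $g\ge F$ and $g(D^\star)=F^\star$, the point $D^\star$ minimizes $g$ on the convex set $\mathcal C$. Hence, for $D\in\mathcal C$,
$$e:=g(D)-F^\star\ge\tfrac12\mathbb E\|(D-D^\star)\alpha^\star\|^2.$$

Rounding $(\Gamma,P_TZ)$ to the nets changes $\tilde g(D)=\frac12\|D\Gamma-P_TZ\|_F^2$ by at most $\varepsilon/2$. The corresponding candidate thus has $\tilde g(D)\le\tilde g(D^\star)+\varepsilon$. Up to a constant, $\tilde g-g=\mathbb E\langle D\alpha^\star,(I-P_T)x\rangle$. So (1) gives $e\le\varepsilon+\sqrt{2\varepsilon e}$, and $e\le4\varepsilon$. ∎

**Risk differences.** Factor each candidate as $D=US'$ with $U^\top U=I_k$, and round $S'$ to a point $S$ of the first net. Moving a dictionary by $\eta$ within the Frobenius ball of radius $R$ changes $\ell$ by at most $\varepsilon$. For every $D'$ in that ball within $\eta$ of $\mathcal C$, and every choice of codes, we therefore have
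$$\mathbb E\,\ell(x,D',\alpha(x))\ge F^\star-\varepsilon.\tag{2}$$
Define
$$\varphi_S(b)=\max_\alpha\Big\{\langle b,S\alpha\rangle-\tfrac12\|S\alpha\|^2-\Omega(\alpha)\Big\}.$$
This is the conjugate of a 1-strongly convex function of $S\alpha$. Its gradient $y_S(b)$ equals $S\alpha$ at any maximizer and is 1-Lipschitz. Both $\varphi_S$ and $y_S$ vanish at $0$. Set
$$G(D)=\mathbb E\varphi_S(U^\top x)\in[0,\tfrac12],\qquad \Delta(D)=F(US)-F^\star+\varepsilon\ \ge\ F(D)-F^\star.$$
Since $F(US)=\frac12\mathbb E\|x\|^2-G(D)$, the sum $G+\Delta$ is constant. A maximizer $D^\circ$ of $G$ on $\mathcal D$ has $\Delta(D^\circ)\le6\varepsilon$.

A *link* is a triple $(S,U,U')$, where $U'$ is zero or has orthonormal columns. Put
$$V=U-U',\qquad \bar y(x)=\int_0^1y_S\big((U'+tV)^\top x\big)\,dt.$$
The map $\bar y$ is 1-Lipschitz and vanishes at $0$. It depends only on the projection of $x$ onto a subspace of dimension at most $2k$. The *value* of the link is
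$$\mathbb E\big[\varphi_S(U^\top x)-\varphi_S(U'^\top x)\big]=\mathbb E\langle V\bar y(x),x\rangle,$$
and its *size* is $\mathbb E\|V^\top x\|^2+\mathbb E\|V\bar y(x)\|^2$.

For each $r\le T$, round $P_rU$ to an $\varepsilon$-net of $\{A=P_rA,\ \|A\|_F\le\sqrt k\}$. The *$s$-type* of $D$ consists of $S$ and these roundings for $r\le s$. The number of $s$-types is at most $\exp(O(k^2\Lambda^2/\tau_s))$.

A type ignores the direction of $U$ outside the pilot span. The next lemma shows that, for near-optimal dictionaries, convexity of $\mathcal C$ controls that part too.

**Lemma 3.** *The link between two candidates $D,D'$ of the same $s$-type has size $O(\tau_s+\Delta(D)+\Delta(D'))$.*

*Proof.* We have $\|P_sV\|_F\le2\varepsilon$ and $\|V\|_F^2\le4k$. Lemma 1 then gives $\mathbb E\|V^\top x\|^2\le16\tau_s$.

Let $\alpha,\alpha'$ be optimal codes of $x$ for $US$ and $U'S$, and put $y=S\alpha$, $y'=S\alpha'$. Replacing $US$ by $U'S$ adds $\langle V^\top x,Sa\rangle$ to the loss of any code $a$. Optimality of $\alpha$ for $US$ thus yields
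$$\ell(x,U'S,\alpha)-\ell(x,U'S,\alpha')\le\langle V^\top x,y-y'\rangle\le\|V^\top x\|^2.$$
By the parallelogram identity,
$$\ell\big(x,\tfrac12(U+U')S,\alpha\big)=\tfrac12\ell(x,US,\alpha)+\tfrac12\ell(x,U'S,\alpha)-\tfrac18\|Vy\|^2.$$
Since $(D+D')/2\in\mathcal C$, inequality (2) applies to the left side. Therefore
$$\mathbb E\|Vy\|^2\le4\big(\Delta(D)+\Delta(D')+\mathbb E\|V^\top x\|^2\big).$$
We conclude using $\|\bar y-y\|\le\frac12\|V^\top x\|$ and $\|V\|\le2$. ∎

**Code computation.** For the rest of this section, samples are flat. A mask of size $q$ is $M=\frac pq\sum_{i\le q}e_{J_i}e_{J_i}^\top$, with independent uniform indices $J_i$. For fixed $h$ and $x$,
$$\mathbb EMx=x,\qquad\operatorname{Var}\langle h,Mx\rangle\le\|h\|^2/q.\tag{3}$$

Fix a link, a power of two $n\ge2$, and a level $0\le l\le\log_2n$. Observe $x$ through $\lceil4\log n\rceil$ independent masks $M_b$ of size $16k/\tau_l$. Let $\mathcal Y$ be the set of points of the unit ball lying within $\sqrt{\tau_l}$ of more than half of the vectors $\bar y(M_bx)$. Choose
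$$\hat y_l\in\operatorname*{argmin}_{y\in\mathcal Y}\|Vy\|,$$
with $\hat y_l=0$ if $\mathcal Y$ is empty. This choice keeps the mask noise from inflating $\|V\hat y_l\|$.

By (3), $\mathbb E\|\bar y(M_bx)-\bar y(x)\|^2\le\tau_l/8$. Markov's and Hoeffding's inequalities show that $\bar y(x)\in\mathcal Y$ with probability at least $1-1/n$. Any two majorities intersect, so $\mathcal Y$ has diameter at most $2\sqrt{\tau_l}$. For every $x$, we obtain
$$\mathbb E\big[\|\hat y_l-\bar y(x)\|^2\mid x\big]\le8\tau_l,\qquad \mathbb E\big[\|V\hat y_l\|^2\mid x\big]\le\|V\bar y(x)\|^2+4/n.\tag{4}$$

A *batch* contains $n\tau_l$ fresh columns at each level $l$. Each column is observed through the masks needed for $\hat y_l$ and $\hat y_{l-1}$, and through one further independent mask $M$ of size $1/\tau_l$. A batch reads $O(kn\log^2n)$ entries from at most $2n$ columns. The same masks serve all links.

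**Lemma 4.** *Fix a link of size at most $v$, where $v\ge1/n$, and an integer $1\le H\le n/8$. One batch estimates its value within $O(\sqrt{vH/n}\,\log n)$, except with probability $(1+\log_2n)e^{-H}$.*

*Proof.* With $\hat y_{-1}=0$, a column at level $l$ provides
$$Y_l=\langle V(\hat y_l-\hat y_{l-1}),Mx\rangle.$$
By (3) and (4),
$$\mathbb EY_l^2\le\mathbb E\big[\|\hat y_l-\hat y_{l-1}\|^2\|V^\top x\|^2\big]+\tau_l\,\mathbb E\|V(\hat y_l-\hat y_{l-1})\|^2=O(\tau_lv).$$
Let $L$ be the last level with $n\tau_L\ge8H$. For $l\le L$, estimate $\mathbb EY_l$ by the median of $8H$ block means. By Chebyshev's and Hoeffding's inequalities, the error is $O(\sqrt{vH/n})$ except with probability $e^{-H}$.

Add these estimates. Their targets sum to $\mathbb E\langle\hat y_L,V^\top x\rangle$. By (4), this is within $\sqrt{8\tau_Lv}=O(\sqrt{vH/n})$ of the value of the link. ∎

**Dictionary elimination.** Lemma 3 is useful only among good dictionaries, so we discard the bad ones in rounds. Let $n$ be the least power of two above $C_1k^2\Lambda^6/\varepsilon^2$, for a large constant $C_1$.

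> **Algorithm 1.** Read the pilot columns and set $\mathcal A_0=\mathcal D$. For $t=0,\dots,T-1$:
>
> 1. For each $s\le t$, choose one member of $\mathcal A_t$ from each $s$-type present. For $D\in\mathcal A_t$, let $D_s$ be the chosen member of its $s$-type, and let $D_{t+1}=D$.
> 2. Attach to $D$ a chain of links. Position $0$ joins $D_0$ to $U'=0$. Position $s$, for $1\le s\le t+1$, joins $D_s$ to $D_{s-1}$. Let $N_s$ be the number of distinct links in position $s$.
> 3. Read a fresh batch. Estimate the links in position $s$ by Lemma 4, with $H=\lceil\log(nN_s)\rceil$. Let $\hat G(D)$ be the sum of the estimates along the chain of $D$.
> 4. Set $\mathcal A_{t+1}=\{D\in\mathcal A_t:\hat G(D)\ge\max_{\mathcal A_t}\hat G-\tau_t/4\}$.
>
> Return any member of $\mathcal A_T$.

**Guarantees.**

**Theorem 1.** *For every admissible problem and $\varepsilon\le1/2$, there is an algorithm that is $\varepsilon$-accurate on flat samples and reads*
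$$O\Big(\frac{pk\,\Lambda}{\varepsilon}+\frac{k^3\Lambda^9}{\varepsilon^2}\Big)$$
*entries from $O(k^2\Lambda^7/\varepsilon^2)$ columns. It visits each column once, and its masks are independent of the data.*

*Proof.* We show by induction that $D^\circ\in\mathcal A_t$ and that $G(D^\circ)-G(D)\le\tau_t$ on $\mathcal A_t$. This holds for $t=0$.

Assume it at step $t$, so that $\Delta\le7\tau_t$ on $\mathcal A_t$. Links in position $0$ have size at most $2$. In position $s\ge1$, the two ends share their $(s-1)$-type, so Lemma 3 bounds the size by $v=O(\tau_s)$.

For $s\le t$, a link in position $s$ is determined by an $s$-type, so $vH=O(k^2\Lambda^2)$. In the last position, $N_{t+1}\le|\mathcal D|$ gives $vH=O(k^2\Lambda^2\tau_t/\varepsilon)$. The values along the chain of $D$ sum to $G(D)$. Hence, for $C_1$ large, Lemma 4 gives
$$\max_{\mathcal A_t}|\hat G-G|=O\Big(k\Lambda^3\sqrt{\frac{\tau_t}{\varepsilon n}}\Big)\le\frac{\tau_t}8 .$$
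Step 4 then keeps $D^\circ$, and every survivor has $G(D^\circ)-G(D)\le\tau_t/2$. This completes the induction.

Each batch is independent of the links it estimates. The failure probability over all rounds is thus at most $T(T+1)(1+\log_2n)/n\le0.01$. On success, the output has $\Delta\le7\varepsilon$. Count the pilot and the $T$ batches, and rescale $\varepsilon$. ∎

## 2 Beyond flat samples

We now assume only $\|x\|\le1$. In exchange, we require $\mathcal C$ to be *stable under projection*: $PD\in\mathcal C$ for every $D\in\mathcal C$ and every orthogonal projector $P$. This holds when the atoms range over Euclidean balls, as in standard dictionary learning. It also covers PCA, with $\Omega$ the indicator of the unit ball. We keep the pilot, the set $\mathcal D$ and the functions $G,\Delta$, none of which used flatness.

**Sampling distribution.** We first learn which coordinates to sample. Indices with $P_{jj}=0$ are ignored below.

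**Lemma 5.** *Let $P$ be an orthogonal projector of rank $d\ge1$, and let $0<\delta\le1/2$. From $N=\lceil d\log(d/\delta)\rceil$ whole columns one can compute a probability vector $\pi$ with $\pi_j\ge P_{jj}/(2d)$ such that, with probability at least $1-\delta$,*
$$P\operatorname{diag}(\Sigma_{jj}/\pi_j)P\preceq16I.$$

*Proof.* Work on the range of $P$. For $t=1,\dots,N$, let $A_t$ be $\exp(\sum_{i<t}B_i)$ normalized to have trace one, and set
$$\pi^t_j=\tfrac12(A_t)_{jj}+\frac{P_{jj}}{2d},\qquad B_t=\frac1{2d}P\operatorname{diag}(x_{t,j}^2/\pi^t_j)P.$$
Then $0\preceq B_t\preceq I$ and $\operatorname{Tr}(A_tB_t)\le1/d$. The Golden–Thompson inequality $\operatorname{Tr}e^{A+B}\le\operatorname{Tr}e^Ae^B$, together with $e^{B_t}\preceq I+2B_t$, gives
$$\lambda_{\max}\big(\textstyle\sum B_t\big)\le\log d+2N/d.$$

Let $\bar B_t$ be the expectation of $B_t$ given the past. Since $e^{-u}\le1-u/2$ on $[0,1]$, we have $\log\mathbb E_{t-1}e^{-B_t}\preceq-\bar B_t/2$. Lieb's inequality $\mathbb E\operatorname{Tr}e^{A+X}\le\operatorname{Tr}e^{A+\log\mathbb Ee^X}$ [16, §3.4] shows that $\operatorname{Tr}\exp\sum_{i\le t}(\bar B_i/2-B_i)$ is a supermartingale. By Markov's inequality, with probability at least $1-\delta$,
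$$\lambda_{\max}\big(\textstyle\sum\bar B_t\big)\le2\big(\log d+2N/d+\log(d/\delta)\big)\le8N/d.$$
Take $\pi=\frac1N\sum\pi^t$ and use the convexity of $u\mapsto1/u$. ∎

**Code computation.** Apply Lemma 5 to each $P_s$ with $\delta=\varepsilon/100$, and condition on success. This uses $\tilde O(k/\varepsilon)$ whole columns. Given a new column $x$, draw $q=2m_s$ indices from the resulting $\pi$ and set
$$w_s=\frac1q\sum_{i\le q}\frac{x_{J_i}}{\pi_{J_i}}P_se_{J_i},$$
with $w_s=0$ if $P_s=0$. Then $\mathbb E[w_s\mid x]=P_sx$ and $\mathbb E[\|w_s\|^2\mid x]\le2$.

Draw $\lceil\log_2(k/\varepsilon)\rceil$ further copies of $w_s$. Let $z_s$ be the first of norm at most $2$, or $0$ if there is none. Each copy qualifies with probability at least $1/2$. Lemmas 1 and 5 therefore give
$$\mathbb E(w_s-x)(w_s-x)^\top\preceq O(\tau_s/k)I,\qquad \mathbb E(z_s-x)(z_s-x)^\top\preceq O(\tau_s/k)I.\tag{5}$$
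For a candidate $D$, put $y_s=y_S(U^\top z_s)$. We set $z_{-1}$, $y_{-1}$ and $P_{-1}$ to zero.

Let $e=\mathbb E\|(I-P_s)Uy_S(U^\top x)\|^2$. Since $P_sD\in\mathcal C$, we may apply (2) to $P_sUS$ with the optimal codes of $US$. With (1), this yields $\Delta(D)\ge e/2-\sqrt{\tau_se}\ge e/4-\tau_s$. Using (5), we conclude that
$$\mathbb E\|(I-P_s)Uy_s\|^2=O(\tau_s+\Delta(D)).\tag{6}$$

**Surrogate computation.** Let $h_s=\varphi_S(U^\top z_s)+\langle Uy_s,P_sx-z_s\rangle$, so that $h_{-1}=0$. Smoothness of $\varphi_S$, together with (1), (5) and (6), gives
$$|G(D)-\mathbb Eh_T|\le\tfrac12\mathbb E\|U^\top(x-z_T)\|^2+|\mathbb E\langle Uy_T,(I-P_T)x\rangle|=O\big(\varepsilon+\sqrt{\varepsilon\Delta(D)}\big).\tag{7}$$

Take $z_s,z_{s-1},w_s$ independent given $x$. Expanding the difference shows that $\mathbb E(h_s-h_{s-1})$ is the sum of three terms $\mathbb E\langle Ug,\xi\rangle$:

| $g$ | $\xi$ | $\Pi$ |
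|---|---|---|
| $\int_0^1y_S\big(U^\top(tz_s+(1-t)z_{s-1})\big)dt-y_{s-1}$ | $z_s-z_{s-1}$ | $P_s$ |
| $y_s-y_{s-1}$ | $w_s-z_s$ | $P_s$ |
| $y_{s-1}$ | $(P_s-P_{s-1})w_s$ | $P_s-P_{s-1}$ |

The third term vanishes for $s=0$, and we omit it there. Every term has the following properties, where the last two follow from (5), (6) and Lemma 1.

1. For fixed $S$, the vector $g$ is an $O(1)$-Lipschitz function of $(U^\top z_s,U^\top z_{s-1})$, and $\|g\|\le4$.
2. $\Pi\xi=\xi$ and $\mathbb E[\|\xi\|^2\mid x,z_s,z_{s-1}]=O(1)$.
3. $\mathbb E\|\Pi Ug\|^2=O(\tau_s+\Delta(D))$.
4. $\mathbb E\xi\xi^\top\preceq O(\tau_s/k)I$, except in the first term at $s=0$, where $\|\xi\|\le2$.

In the last two terms, replace $\xi$ by zero when $\|w_s\|>\tau_s/\varepsilon$. Properties 1–4 persist, and now $\|\xi\|\le4\tau_s/\varepsilon$. Given $x,z_s,z_{s-1}$, the truncation has probability at most $2\varepsilon^2/\tau_s^2$. Apply (1) with $A=\Pi U$, with the untruncated $\xi$, and with $\alpha$ equal to $g$ times the indicator of truncation. The resulting bias is
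$$O\big(\varepsilon\sqrt{1+\Delta(D)/\tau_s}\big)=O\big(\varepsilon+\sqrt{\varepsilon\Delta(D)}\big).\tag{8}$$

Let $n$ now be the least power of two above $k^2\Lambda/\varepsilon^2$. Use $N=n\tau_s$ fresh columns at level $s$, and write $\mathbb E_N$ for their average. For each term, put
$$f_D=\langle Ug,\xi\rangle,\qquad Q_D=U^\top\Pi U+\varepsilon I,\qquad W_D=\|\xi\|^2\,g^\top Q_Dg.$$
Properties 1–3 give $\mathbb EW_D=O(\tau_s+\Delta(D))$.

**Lemma 6.** *For each term and each $\kappa>0$,*
$$\mathbb E\max_{D\in\mathcal D}\Big(|(\mathbb E_N-\mathbb E)f_D|-\kappa(\mathbb E_N+\mathbb E)W_D\Big)_+=\tilde O\Big(\frac k{\sqrt n}+\frac k{\kappa N}\Big).$$

*Proof.* Symmetrize with an independent sample. The sum of the two empirical penalties is invariant under swaps, so the left side is at most
$$2\,\mathbb E\max_D\Big(\sqrt{\pi/2}\,|\mathbb E_N\gamma f_D|-\kappa\,\mathbb E_NW_D\Big)_+,\tag{9}$$
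where the $\gamma_i$ are independent standard Gaussians.

Put $a^2=\max_D\mathbb E_N\|U^\top\xi\|^2$. For independent $d\times d$ matrices $0\preceq X_i\preceq LI$, the matrix Chernoff bound [16, §5.1] states that $\mathbb E\|\sum X_i\|\le2\|\sum\mathbb EX_i\|+L\log d$. Applied on the range of $P_s$, with property 4, it gives $\mathbb Ea^2=O(\tau_s)$. In the exceptional term, simply $a\le2$.

Condition on the sample. We will cover $\mathcal F_b=\{f_D:\mathbb E_NW_D\le b^2\}$ in empirical $L^2$ norm at scale $r$, using Sudakov's inequality and its dual [17, §3.3]. For a standard Gaussian vector $\gamma$, these state that:

- a set $K$ has Euclidean $r$-entropy $O\big((\mathbb E\sup_{u\in K}\langle\gamma,u\rangle)^2/r^2\big)$;
- the Euclidean unit ball has $r$-entropy $O\big((\mathbb E|\gamma|_*)^2/r^2\big)$ in any seminorm $|\cdot|_*$.

Apply the second statement to $\{\|U\|_F\le\sqrt k\}$, with the seminorm $\max_z\|U^\top z\|$ over the $2N$ sampled vectors $z_s,z_{s-1}$. Its Gaussian mean is $O(\sqrt{k+\log N})$. We can thus split the dictionaries of $\mathcal F_b$ into $\exp\tilde O(k^2+k^2a^2/r^2)$ cells such that, within a cell:

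- $S$ is fixed;
- the matrices $Q_D$ differ by at most $\varepsilon$ in operator norm, so $Q_D\preceq2Q_{D'}$;
- at each sample point $i$, the vectors $g_{D,i}$ differ by at most $r/a$.

In a given cell, let $\tilde g_i$ be the vector $g_{D,i}$ for which $g_{D,i}^\top Q_Dg_{D,i}$ is smallest. Replacing $g$ by $\tilde g$ moves each $f_D$ by at most $r$. Moreover, the matrix $C=\mathbb E_N\|\xi\|^2\tilde g\tilde g^\top$ satisfies $\|\Pi UC^{1/2}\|_F^2\le2b^2$ throughout the cell. Writing $C^+$ for the pseudoinverse, we get
$$\mathbb E_\gamma\max_D\sum_i\gamma_i\langle U\tilde g_i,\xi_i\rangle\le\sqrt2\,b\Big(\sum_i\|\xi_i\|^2\,\tilde g_i^\top C^+\tilde g_i\Big)^{1/2}\le b\sqrt{2Nk}.$$
By Sudakov's inequality, each modified cell has empirical $r$-entropy $O(kb^2/r^2)$. Hence $\mathcal F_b$ has $2r$-entropy $\tilde O\big(k^2+(k^2a^2+kb^2)/r^2\big)$.

The class $\mathcal F_b$ has radius at most $4a$. Dudley's entropy integral [17, Ch. 11], taken from $a/\sqrt N$ to $4a$, shows that $Z_b=\max_{\mathcal F_b}|\mathbb E_N\gamma f|$ has mean $\tilde O\big((ka+\sqrt k\,b)/\sqrt N\big)$. By the Gaussian Poincaré inequality, its standard deviation is at most $4a/\sqrt N$.

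Finally, split (9) according to the least $b^2\in\{\tau_s,2\tau_s,4\tau_s,\dots\}$ that bounds $\mathbb E_NW_D$. Since $W_D=O(\varepsilon^{-2})$, there are $O(\Lambda)$ scales, and replacing every $Z_b$ by its mean costs $\tilde O(a/\sqrt N)$. Beyond the first scale, the penalty is at least $\kappa b^2/2$. Maximize over $b$ and use $\mathbb Ea=O(\sqrt{\tau_s})$. ∎

**Guarantees.**

**Theorem 2.** *Consider an admissible problem whose constraint set is stable under projection, and let $\varepsilon\le1/2$. There is a one-pass algorithm that is $\varepsilon$-accurate for every distribution on the unit ball and reads $\tilde O(pk/\varepsilon+k^3/\varepsilon^2)$ entries.*

*Proof.* Let $\kappa_s=\varepsilon/(C_2(T+1)\tau_s)$. Summing over all levels and terms, define
$$\hat G(D)=\sum\mathbb E_Nf_D,\qquad\operatorname{pen}(D)=\sum\kappa_s\,\mathbb E_NW_D.$$
Return a maximizer $\hat D$ of $\hat G-\operatorname{pen}$ on $\mathcal D$.

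For $C_2$ large, $\mathbb E\operatorname{pen}(D)\le(\varepsilon+\Delta(D))/4$. The biases (7) and (8) sum to at most $\Delta(D)/4+\tilde O(\varepsilon)$. By Lemma 6 and Markov's inequality, with probability at least $0.8$ we have $\operatorname{pen}(D^\circ)=O(\varepsilon)$ and
$$|\hat G(D)-G(D)|\le\operatorname{pen}(D)+\tfrac12\Delta(D)+\tilde O(\varepsilon)\qquad\text{for all }D\in\mathcal D.$$
Comparing $\hat D$ with $D^\circ$ gives $\Delta(\hat D)\le\frac12\Delta(\hat D)+\tilde O(\varepsilon)$, so $\Delta(\hat D)=\tilde O(\varepsilon)$.

The whole columns cost $\tilde O(pk/\varepsilon)$ entries. Level $s$ costs $n\tau_s\cdot\tilde O(m_s)=\tilde O(nk)$. Rescaling $\varepsilon$ by a power of $\Lambda$ completes the proof. ∎

## 3 Lower bounds

Algorithms may now choose entries adaptively, revisit columns and compute without limit. Columns are i.i.d., and budgets are worst-case. All our hard distributions are flat. We use a standard form of Assouad's argument.

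**Lemma 7.** *Consider $K$ coins with values $\pm1$ and means $\beta\sigma_i$, where $\sigma\in\{\pm1\}^K$ and $0<\beta\le1/2$. Suppose a procedure makes at most $N$ adaptive tosses and, for every $\sigma$, recovers all but $K/8$ signs with probability at least $3/4$. Then $N\ge K/(24\beta^2)$.*

*Proof.* Flipping $\sigma_i$ changes the law of the transcript by a Kullback–Leibler divergence of at most $3\beta^2$ times the expected number of tosses of coin $i$. By Pinsker's and Jensen's inequalities, the total variation distance, averaged over $i$ and $\sigma$, is at most $t=\sqrt{3\beta^2N/(2K)}$. The expected fraction of errors is at least $(1-t)/2$ and at most $3/8$. Thus $t\ge1/4$. ∎

**General penalties.**

**Theorem 3.** *There are constants $c,k_0>0$ such that, for $k_0\le k\le p$, there exist two admissible problems with $R=k$, column-wise separable constraints and the following property. For $\varepsilon\le c$, every algorithm that is $\varepsilon$-accurate on flat samples needs:*

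*(a) at least $c\,pk/\varepsilon$ entries for the first problem;*

*(b) at least $c\,k^3/\varepsilon^2$ entries and $c\,k^2/\varepsilon^2$ columns for the second.*

*Proof.* It suffices to construct samples with $\|x\|_\infty\le2p^{-1/2}$. Halving $x$ and $D$, and dividing $\Omega$ by $4$, then divides the risk by $4$.

*(a)* Let $p'=\lfloor p/2\rfloor$, leaving any remaining coordinate at zero. For $k_0$ large, random choice gives $u_1,\dots,u_k\in\{\pm p'^{-1/2}\}^{p'}$ with pairwise inner products at most $1/2$. Let $\Omega$ be the indicator of $\{\alpha\ge0,\ \sum\alpha_a\le1\}$. The atoms are $d_a=(u_a/2,\theta_a/6)$, with $\|\theta_a\|\le1$.

Draw $a$ uniformly and set $x=(u_a,\xi/6)$. Here $\xi$ has independent coordinates $\pm p'^{-1/2}$, with means $\mu_{aj}=\beta\sigma_{aj}p'^{-1/2}$. The residual $r=x-d_a$ satisfies $\langle r,-d_a\rangle<0$, and $\langle r,d_b-d_a\rangle\le-\frac18+\frac19<0$ for $b\ne a$. The optimal code is therefore $e_a$, and
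$$F(D)-F^\star=\frac1{72k}\sum_a\|\theta_a-\mu_a\|^2.$$
This is at least $\beta^2/72$ times the fraction of wrong signs in $\theta$. Each entry read costs at most one toss. Apply Lemma 7 with $K=kp'$ and $\beta$ a large multiple of $\sqrt\varepsilon$.

*(b)* Let $h=\lfloor k/3\rfloor$. The dictionary will store an $h\times h$ table. Each column will carry one noisy bit about the table, which cannot be seen without reading order $h$ entries.

For large $h$ there are $2h^2$ sets $\mathcal X_{ab\omega}\subset\{\pm h^{-1/2}\}^h$, indexed by $a,b\le h$ and $\omega=\pm1$, such that:

- any $\lfloor h/100\rfloor$ coordinates of a uniform element of a set are independent and uniform;
- vectors from different sets have inner product at most $1/2$.

To see this, take independent random cosets of the binary span of $\lfloor h/10\rfloor$ random vectors. The first property fails only if a nonzero word of weight at most $h/100$ is orthogonal to that span. This has probability at most $2^{0.09h-\lfloor h/10\rfloor}$. The second fails with probability at most $4h^42^{h/10}e^{-h/8}$. Both bounds tend to zero.

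Write codes as $\alpha=(y,s,w)\in(\mathbb R^h)^3$, and fix the remaining atoms and code coordinates at zero. Let $\mathcal C$ consist of the maps
$$D_\theta(y,s,w)=(y,\ \theta s+w),\qquad\theta\in[-1,1]^{h\times h}.$$
We embed $\mathbb R^{2h}$ isometrically in $\mathbb R^p$ by repeating each coordinate $\lfloor p/2h\rfloor$ times, rescaling, and padding with zeros.

Put $\rho=1/48$. Give the origin price $0$. For $z\in\mathcal X_{ab\omega}$ and $w\in\{\pm2\}^h$, give the point $(z/2,\omega e_b,w)$ price $\rho(2+w_a)$. Let $\Omega(\alpha)$ be the least average price of a convex combination of these points that equals $\alpha$, and $\infty$ if there is none. This defines an admissible problem with $R=k$.

Fix $x=(z,0)$ with $z\in\mathcal X_{ab\omega}$, and consider the code
$$\alpha=(z/2,\ \omega e_b,\ w),\qquad w=-\omega\theta e_b-\rho e_a.$$
Its residual is $r=(z/2,\rho e_a)$. On the priced points, the function $\langle r,D_\theta\,\cdot\rangle-\text{price}$ behaves as follows:

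- it equals $\frac14+\rho(\omega\theta_{ab}-2)\ge\frac14-3\rho$ at every point built on $z$;
- it is no larger at points built on other elements of $\mathcal X_{ab\omega}$;
- it is at most $\frac18+3\rho=\frac14-3\rho$ at all remaining points.

The code $\alpha$ is a convex combination of points built on $z$. Hence $\Omega(\alpha)=\rho(2+w_a)$, and $\alpha$ maximizes $\langle r,D_\theta\,\cdot\rangle-\Omega$. This is the optimality condition for the code, so
$$\min_{\alpha'}\ell(x,D_\theta,\alpha')=\text{const}-\rho\,\omega\,\theta_{ab}.$$

Now draw $(a,b)$ uniformly, then $\omega$ with mean $\beta\sigma_{ab}$, then $z$ uniformly in $\mathcal X_{ab\omega}$. The excess risk is $\rho\beta h^{-2}\sum_{a,b}(1-\sigma_{ab}\theta_{ab})$. If $\beta$ is a large multiple of $\varepsilon$, an accurate algorithm recovers all but $h^2/8$ signs.

The first $\lfloor h/100\rfloor$ distinct coordinates of $z$ that are read are uniform whatever $(a,b,\omega)$ is, even when they are chosen adaptively. A simulator therefore needs to toss the coin $\omega$ only if more coordinates are requested. With $n$ columns and $N$ entries, it makes at most $\min(n,100N/h)$ tosses. Lemma 7 with $K=h^2$ gives both bounds. ∎

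**The $\ell_1$ penalty.** The dependence on $p$ and $\varepsilon$, and the need for unequal masks, already appear in the simplest dictionary learning problem.

**Theorem 4.** *Let $k=1$, let $p$ be even, let $\Omega(\alpha)=\frac34|\alpha|$, and let $\mathcal C$ be the unit ball. There is a constant $c>0$ such that, for $\varepsilon\le c$, every algorithm that is $\varepsilon$-accurate on flat samples satisfies the following.*

*(a) It needs $n\ge c/\varepsilon^2$ columns.*

*(b) It needs at least $c\,p/\varepsilon$ entries.*

*(c) If it reads at most $q$ entries from each of its $n$ columns, then $q\log(8n)\ge c\min(p,1/\varepsilon)$.*

*In particular, reading exactly $q$ entries from each column costs at least a constant times*
$$\frac{\min(p,1/\varepsilon)}{\varepsilon^2\log(1/\varepsilon)}.$$

*Proof.* Normalizing the atom $d$ cannot increase the risk, so let $\|d\|=1$. The task is to maximize
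$$G(d)=\mathbb E\chi(\langle x,d\rangle),\qquad\chi(t)=\tfrac12\big(|t|-\tfrac34\big)_+^2.$$
The function $\chi$ is convex with a 1-Lipschitz derivative. Hence
$$0\le\mathbb E\chi(Y)-\chi(\mathbb EY)\le\tfrac12\operatorname{Var}Y,\tag{10}$$
with equality on the right if $Y\ge3/4$ almost surely. Let $u$ and $u'$ be the constant and alternating unit vectors with entries $\pm p^{-1/2}$. They are orthogonal, so at most one of $|\langle u,d\rangle|$ and $|\langle u',d\rangle|$ exceeds $3/4$.

*(a)* Let $x=u$ with probability $(1+\beta\sigma)/2$, and $x=u'$ otherwise. An atom whose absolute correlation with the likelier vector is at most $3/4$ has excess risk at least $\beta/32$. Apply Lemma 7 with $K=1$ and $\beta=64\varepsilon$.

*(b)* Let $x_j=(9+\xi_j)/(10\sqrt p)$ with independent signs $\xi_j$, where $\xi_{2j-1}$ and $\xi_{2j}$ have means $\beta\sigma_j$ and $-\beta\sigma_j$. Put $\mu=\mathbb Ex$ and $d^\star=\mu/\|\mu\|$. For $\beta\le1/2$ we have $0.9\le\|\mu\|\le0.91$ and $\langle x,d^\star\rangle>3/4$.

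The variance of $\langle x,d\rangle$ does not depend on $d$. By (10), the excess risk is thus at least $\chi(\|\mu\|)-\chi(\langle\mu,d\rangle)$. Choose the sign of $d$ so that $\langle d,u\rangle\ge0$. An excess risk of at most $\varepsilon$ then forces $\|d-d^\star\|^2=O(\varepsilon)$. Each $j$ for which $d_{2j-1}-d_{2j}$ does not have sign $\sigma_j$ contributes at least $\beta^2/(50p)$ to this squared distance. Apply Lemma 7 with $K=p/2$ and $\beta$ a large multiple of $\sqrt\varepsilon$.

*(c)* For a large constant $C_3$, put
$$\varepsilon'=\max(\varepsilon,1/p),\qquad K=\min(q+1,\lceil\log_28n\rceil)\ge2,\qquad\delta=C_3K\sqrt{\varepsilon'}.$$
If $\delta>1/4$ or $q\delta^2>K/40$, then $qK$ is at least a constant times $1/\varepsilon'$, as required. Suppose that neither holds. We build two distributions that the algorithm must distinguish but cannot.

Consider
$$\psi(\theta)=\sum_{|j|<K}\Big(1-\frac{|j|}K\Big)\sin\big((2K+j)\theta\big).$$
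This is a Fejér kernel times $\sin2K\theta$, so $|\psi|$ has mean at most $1$. It is orthogonal to trigonometric polynomials of degree at most $K$. The sine coefficients of $\sin\theta\,|\sin\theta|$ are $-8/(\pi m(m^2-4))$ for odd $m$, and zero for even $m$. Hence $-\psi(\theta)\sin\theta\,|\sin\theta|$ has mean at least a constant times $K^{-2}$.

Let $\nu_0$ and $\nu_1$ be the laws of $\frac34+\delta\sin\theta$ when $\theta$ has density proportional to $\psi_+$ and $\psi_-$, respectively. Their first $K$ moments agree. We have $\chi(\frac34+\delta s)=\delta^2(s^2+s|s|)/4$ for $|s|\le1$. For $C_3$ large, the numbers $g_i=\int\chi\,d\nu_i$ therefore satisfy $g_1-g_0\ge16\varepsilon'$. Choose $t_0\in[\frac34,1]$ with $\chi(t_0)=(g_0+g_1)/2$.

Under hypothesis $i$, let $x=t_0u'$ with probability $1/2$. Otherwise draw $t\sim\nu_i$, and let $\sqrt p\,x$ consist of independent signs of mean $t$. By (10):

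- $2G(d)\le\chi(t_0)+\varepsilon'/2$ if $|\langle u',d\rangle|>3/4$;
- $2G(d)\le g_i+\varepsilon'/2$ otherwise;
- $2\max G\ge\max(g_i,\chi(t_0))$.

An accurate output thus identifies $i$ with probability at least $3/4$. The two transcripts must be at total variation distance at least $1/2$.

Reveal to the algorithm which component each column comes from. From a column of the second kind, it sees at most $q$ signs $\xi_j$ that are i.i.d. given $t$, whichever positions it reads. Their density relative to signs of mean $3/4$ is
$$\prod_{j\le q}\Big(1+\tfrac{16}7\big(t-\tfrac34\big)\big(\xi_j-\tfrac34\big)\Big).$$
Expand this product into orthogonal terms and integrate against $\nu_1-\nu_0$. The terms of degree at most $K$ cancel, so the distance for one column satisfies
$$\mathrm{TV}^2\le\sum_{K<j\le q}\binom qj(3\delta^2)^j\le\sum_{K<j\le q}\Big(\frac{3eq\delta^2}K\Big)^j\le\sum_{K<j\le q}4^{-j}.$$
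This vanishes if $K=q+1$, and is at most $(8n)^{-2}$ otherwise. The transcripts are therefore at distance at most $1/8$, a contradiction.

The last assertion follows from (a) and (c), since $n/\log(8n)$ is increasing. ∎

**Conclusion.** On flat samples, the worst-case entry complexity of admissible matrix factorization is $\tilde\Theta(pk/\varepsilon+k^3/\varepsilon^2)$. After a short pilot, an average of $\tilde O(k)$ entries per column attains the worst-case statistical rate of full observation, up to logarithms and with no redundancy assumption.

Our algorithms enumerate $\exp\tilde O(k^2/\varepsilon)$ candidates, so they establish savings in data access only. The factor $k^3$ is shown to be necessary for a purpose-built penalty, and particular penalties may need less. We leave open the case of non-flat samples under constraints that are not stable under projection.

## References

[1] A. Mensch, J. Mairal, G. Varoquaux, B. Thirion. Subsampled online matrix factorization with convergence guarantees. arXiv:1611.10041, 2016.

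[2] A. Mensch, J. Mairal, B. Thirion, G. Varoquaux. Dictionary learning for massive matrix factorization. *ICML*, 2016.

[3] A. Mensch, J. Mairal, B. Thirion, G. Varoquaux. Stochastic subsampling for factorizing huge matrices. *IEEE Trans. Signal Processing*, 2018.

[4] J. Mairal, F. Bach, J. Ponce, G. Sapiro. Online learning for matrix factorization and sparse coding. *JMLR*, 2010.

[5] A. Maurer, M. Pontil. K-dimensional coding schemes in Hilbert spaces. *IEEE Trans. Information Theory*, 2010.

[6] A. Gonen, D. Rosenbaum, Y. Eldar, S. Shalev-Shwartz. Subspace learning with partial information. *JMLR*, 2016.

[7] E. Hazan, T. Koren. Linear regression with limited observation. *ICML*, 2012.

[8] A. Krishnamurthy, A. Singh. Low-rank matrix and tensor completion via adaptive sampling. *NIPS*, 2013.

[9] A. Rudi, G. Canas, L. Rosasco. On the sample complexity of subspace learning. *NIPS*, 2013.

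[10] G. Dexter, P. Drineas, D. Woodruff, T. Yasuda. Sketching algorithms for sparse dictionary learning: PTAS and turnstile streaming. arXiv:2310.19068, 2023.

[11] M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

[12] A. Nemirovsky, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[13] D. Bartl, S. Mendelson. Uniform mean estimation via generic chaining. Preprint, 2025.

[14] N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. *NIPS*, 2010.

[15] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

[16] J. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 2015.

[17] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
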